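# AN APPROXIMATION SCHEME FOR THE TRAVELLING SALESMAN PROBLEM WITH BOUNDED ASYMMETRY IN EUCLIDEAN SPACES OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Let the towns be points of $\mathbb R^d$, with $d$ fixed. Let the directed distances obey the triangle inequality and lie within a constant factor of the Euclidean ones. We give a deterministic polynomial-time approximation scheme for such instances. If instead the round-trip distances are those of a norm on $\mathbb R^d$, an equivalence transformation bounds the asymmetry in terms of $d$ alone, so the scheme applies again. It also applies to the Euclidean stacker crane problem in fixed dimension.

**1. Introduction.** Let $C=(c_{xy})$ be a distance matrix on $n$ towns. Throughout, $c_{xx}=0$ and $c_{xz}\le c_{xy}+c_{yz}$. We write $V(T)$ for the cost of a tour $T$ and $\bar T$ for its reverse. We seek a tour with

$$V(T_{\rm appr})\le\lambda V(T_{\rm opt}).\tag{1}$$

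For general matrices a constant $\lambda$ is attainable in polynomial time [14], and it is now below 15 ([17], see also [5]). If $c_{xy}\le\varrho c_{yx}$ for all $x,y$, then $\lambda=1.5\varrho$ is attainable [4]. Körner [7] showed that a transformation

$$c'_{xy}:=c_{xy}-u_x+u_y,\tag{2}$$

which preserves the cost of every tour, always gives $\varrho\le n-1$. He also obtained $\lambda=\frac12(1+\varrho)\lambda_s$ from any ratio $\lambda_s$ for the symmetric matrix $C+C^T$. Other measures of asymmetry are studied in [2].

For Euclidean distances $\lambda_s$ can be arbitrarily close to 1 ([1], [9]), but symmetrization still loses the factor $\frac12(1+\varrho)$. We show that this loss can be avoided. Below, $|\cdot|$ is the Euclidean norm, $d\ge2$, constants in $O(\cdot)$ depend only on $d$, and time counts arithmetic operations.

THEOREM 1. *Let the towns be given points of $\mathbb R^d$, and let*

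$$|x-y|\le c_{xy}\le\varrho|x-y|\quad\text{for all }x,y.\tag{3}$$

*For $0<\varepsilon<1$, a tour satisfying* (1) *with $\lambda=1+\varepsilon$ can be found deterministically in time $2^{O((\varrho/\varepsilon)^{30d})}n^{O(1)}$.*

Up to scaling, (3) covers asymmetric norms, and travel times with any speed that depends on position and direction between two positive bounds. The next result derives (3) from the symmetric part of $C$ alone.

THEOREM 2. *Let $c_{xy}+c_{yx}=|x-y|_*$ for a norm $|\cdot|_*$ on $\mathbb R^d$. A transformation* (2), *computable in polynomial time, gives*

$$\beta_d|x-y|_*\le c'_{xy}\le|x-y|_*,$$

*where $\beta_d>0$ depends only on $d$.*

In the *stacker crane problem* one seeks a shortest closed walk containing given directed segments, called jobs. The classical ratio is $9/5$ [3], and random Euclidean instances are treated in [16].

COROLLARY. *For fixed $d$, the ratio $1+\varepsilon$ is attainable in time $2^{\varepsilon^{-O(1)}}n^{O(1)}$ for*

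(a) *the travelling salesman problem in which $C+C^T$ is the distance matrix of given points in a fixed norm on $\mathbb R^d$,*

(b) *the Euclidean stacker crane problem with $n$ jobs in $\mathbb R^d$.*

Arora's scheme [1] reduces the number of times a tour crosses a wall by reversing parts of the tour. This is unavailable for directed tours. One can instead record the net flow at about $(\log n/\varepsilon)^{d-1}$ portals of each wall, but for $d\ge3$ even one bit per portal gives superpolynomially many states. We therefore improve a current tour repeatedly, and apply dynamic programming only to the change. The main work is to split the difference of two tours into changes of low density.

The random dissection comes from [1], and the rerouting through representatives from [15]. Repeated improvement on a quadtree was used for matchings in [12]. Lemma 4 adapts the growing balls of Jerrard [6] and Sandier [11]. Theorem 2 is akin to the rectifiability of self-contracted curves ([8], [13]), and its last step is the packing argument from Besicovitch's covering theorem.

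**2. A transformation which bounds the asymmetry.** In this section lengths are measured in $|\cdot|_*$. Put

$$k:=5^d+1,\qquad \Lambda:=20k,\qquad t_a:=\Lambda^{a-k-1}\ \ (1\le a\le k),\qquad \beta_d:=t_1/11.$$

Proof of Theorem 2. Let $\beta>0$ be the least ratio of cost to length of a directed cycle, attained by $x_0,\dots,x_N=x_0$. The costs $c_{xy}-\beta|x-y|_*$ have no negative cycle. After a shortest path transformation (2) we thus have $c_{xy}\ge\beta|x-y|_*$, with equality along our cycle. It remains to prove $\beta\ge\beta_d$. Assume the contrary.

For $p\le q$, let $\ell(p,q)$ be the length of $x_p,\dots,x_q$, and let $g(p,q):=c_{x_qx_p}+\beta\ell(p,q)$. We have $0\le c_{x_px_q}\le\beta\ell(p,q)$. By the triangle inequality, $g$ does not decrease when the interval grows, and

$$|x_q-x_p|_*\le g(p,q)\le|x_q-x_p|_*+\beta\ell(p,q),\tag{4}$$

$$|x_q-x_p|_*-|x_{p'}-x_p|_*\le g(p,q)-g(p,p')\qquad(p\le p'\le q).\tag{5}$$

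Call $[p,q]$ an *$a$-block* if $q$ is the first index with $g(p,q)<t_a\ell(p,q)$. A 1-block starts at $0$, since $g(0,N)=\beta\ell(0,N)$. Beginning with it, divide every $a$-block, $a<k$, from the left into $(a+1)$-blocks and a rest. In an $a$-block $[p,q]$ of length $\ell$, mark the following arcs.

- The arcs of the rest. Their length is at most $g(p,q)/t_{a+1}\le\ell/\Lambda$.
- The last arc. Its length is at most $g(p,q)\le\ell/\Lambda$.
- Each arc $(x_{j-1},x_j)$ for which $g(p,j)-g(p,p')>\frac14\Lambda t_a\ell(p',j)$ for some $p\le p'<j$. A minimal cover by these intervals $[p',j]$ has multiplicity at most two, so their union has length at most $8\ell/\Lambda$.

At most the fraction $10k/\Lambda=\frac12$ of the 1-block is marked. Take an unmarked arc $(x_{j-1},x_j)$. Let $p_1\le\dots\le p_k$ be the starts of its blocks, and put $r_a:=|x_{p_a}-x_j|_*$. By (4),

$$r_a\ge\tfrac{10}{11}g(p_a,j)\ge\tfrac{10}{11}t_a\ell(p_a,j).$$

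For $a<b$ this gives $r_b\le1.1r_a$, and (5) gives $|x_{p_a}-x_{p_b}|_*\ge r_a-0.3r_b$. On the other hand, the unit vectors $z_a:=(x_{p_a}-x_j)/r_a$ satisfy

$$|x_{p_a}-x_{p_b}|_*\le|r_a-r_b|+\min(r_a,r_b)\,|z_a-z_b|_*.$$

Hence $|z_a-z_b|_*>\frac12$. By volume there are at most $5^d$ such unit vectors, a contradiction. ∎

**3. The algorithm.** Assume (3). Sets of arcs are multisets, $+$ denotes their union, and connectivity ignores directions. Let $\ell(A)$ be the Euclidean length of $A$, and put

$$\partial A:=\sum_{(x,y)\in A}([y]-[x]),$$

where $[x]$ is the unit mass at $x$. We call $A$ *balanced* if $\partial A=0$.

We solve a slightly more general problem. There are at most $n$ towns, and an integer vector $b$ on them with $\sum b_x=0$ and $\sum|b_x|\le n$. A *route* is a connected set $T$ of arcs which contains all towns and has $\partial T=b$. For $b=0$, shortcuts turn a route into a tour.

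Some optimal route has $O(n)$ arcs: keep a spanning tree and replace the other arcs by a cheapest transport. Its cost is at least the diameter $D$ of the set of towns. Retain a maximal set of towns at mutual distances at least $\varepsilon D/(\varrho n)$, and move $b$ to the nearest retained towns. Passing between the two instances costs $O(\varepsilon D)$. After scaling, we may thus assume $1\le|x-y|\le\varrho n/\varepsilon$ for distinct towns. Put

$$h:=\eta^{-30d},\qquad Q:=2^{\eta^{-17}},$$

where $\eta$ is the largest power of two with $\eta\le\eta_0\varepsilon/\varrho$ and $2^h\ge\varrho^2n^2/\varepsilon$. Here $\eta_0=\eta_0(d)$ is sufficiently small. Then $h=O((\varrho/\varepsilon)^{30d}+\log n)$, so we may use time $2^{O(h)}$. All routes below have length $2^{O(h)}$.

Definition. A set of arcs is *$q$-sparse* if, for every ball of radius $r$, its arcs with both ends in the ball have total length at most $qr$.

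A *move* for a route $T$ is a pair $(R,A)$ such that $R\subseteq T$, $\partial A=\partial R$, and $A$ is connected and contains all ends of $R$. The empty move is allowed. The *gain* of a move is $V(R)-V(A)$. Its length and sparsity are those of $R+A$.

If $(R,A)$ is a move, then $T-R+A$ is a route.

LEMMA 1. *In time $2^{O(h)}$ one can find a move for $T$ whose gain is at least*

$$V(R)-V(A)-O(\eta\varrho)\,\ell(R+A)$$

*for every $Q$-sparse move $(R,A)$.*

Proof. For $(y,x)\in T$ and towns $p,q$, a *virtual arc* from $p$ to $q$ stands for deleting $(y,x)$ and inserting $(y,q)$ and $(p,x)$. It costs $c_{yq}+c_{px}-c_{yx}$ and changes $\partial$ by $[q]-[p]$. A *plan* is a balanced set of real and virtual arcs which deletes each arc of $T$ at most once, and whose real arcs connect all its ends. Every plan yields a move whose gain is minus the cost of the plan. We show that a $Q$-sparse move $(R,A)$, of length $\ell$, is close to a plan of a simple form.

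*Dissection.* Let $\varphi(x):=(I+\Gamma)x+z$. The entries of $\Gamma$ are independent and uniform in $[0,1/(2d)]$, and $z$ is a uniform random shift as in [1]. Boxes of level $j$ are the preimages of dyadic cubes of side $2^j$. There are $O(h)$ levels between one box containing all towns and boxes containing at most one. Give each nonempty box a representative town, which also represents one of its children.

A *wall* is a hyperplane $W=\{\varphi_i=t\}$. We measure sets of walls by $dt$, summed over $i$. Let $n_W$ count the arcs of $A+\bar R$ crossing $W$.

The walls crossing two given arcs $a,a'$ have measure $O(\min(\ell(a),\ell(a')))$. Such walls exist with probability $O((\ell(a)+\ell(a'))/\operatorname{diam}(a\cup a'))$ over $\Gamma$. Summing over dyadic ranges of the diameter and using sparsity, we get

$$\mathbf E\int n_W^2\,dW=O(hQ\ell).\tag{6}$$

*Rerouting.* For $a\in A+\bar R$, let $j$ be the highest level which separates its ends. Then $2^j\ge\ell(a)/(4d)$, and $a$ crosses a middle wall $W$ of its box of level $j+1$. Let $n_W(a,r)$ count the arcs crossing $W$ whose tails are within $r$ of the tail of $a$. Call $(a,W,j)$

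- *crowded*, if $n_W>Q^2$;
- *fine*, if it is not crowded, $\ell(a)\le2^j/h^2$, and $n_W(a,5d2^j)<2n_W(a,2^j/h^2)$;
- *coarse* otherwise.

Define $i$ by $2^{i-j}=1$, $h^{-2}$ and $\eta^{19}$, respectively. Replace $a=(x,y)$ by a path which climbs through the representatives of the boxes of $x$ to level $i$, jumps to the representative of $y$ at that level, and descends to $y$. If $a\in\bar R$, make the jump virtual. The result is a plan, and the extra cost for $a$ is $O(\varrho2^i)$.

For fixed $a$ and $W$, only $O(\log h\log Q)=O(\eta^{-18})$ admissible levels are coarse, because $n_W(a,r)$ is monotone in $r$ and lies between $1$ and $Q^2$. The walls of level $j$ have density $2^{-j}$ under the random shift. By (6),

$$\mathbf E\sum_a2^i=O\big(h\cdot h^{-2}\ell+\eta^{19}\eta^{-18}\ell+h\cdot hQ\ell/Q^2\big)=O(\eta\ell).$$

Fix a dissection which attains this bound.

*Ports.* Consider the arcs of the plan with exactly one end in a box $S$ of level $j_0$. That end is the representative of $S$, unless the arc is a jump with $i<j_0\le j$.

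A coarse jump of this kind meets $S$ at the representative of one of the $\eta^{-19d}$ subboxes of relative side $\eta^{19}$. Call these towns *ordinary ports*. Only $O(\log h)$ walls are involved, so there are at most $Q^3$ such jumps.

A fine jump of this kind comes from an arc shorter than $2^{j_0}$. Its wall is therefore one of $O(1)$ grid walls of level $j_0$ near $S$, and the wall determines $j$. Two such arcs with the same wall have tails within $2\cdot2^j/h^2$ of each other. Otherwise their small balls would be disjoint and would lie in both large balls, and the arc with the smaller count would not be fine. So the fine jumps meet $S$ at $O(1)$ towns.

Call these towns and the representative of $S$ *special ports*. If the whole plan lies in $S$, add one of its towns as a special port.

*Dynamic programming.* A state of $S$ lists the special ports, the used ports, their imbalances, and their partition into components of real arcs inside $S$. Every component must contain a port, and all other towns must be balanced. Imbalances are bounded by $2^{O(h)}$ at special ports and by $Q^3$ at the other ports. The number of states is $2^{O(h)}Q^{O(\eta^{-19d})}=2^{O(h)}$.

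To fill the table of a box, combine states of its children and add arcs between their ports one at a time. For virtual arcs, scan once through the arcs of $T$ which join different children. At the root, demand zero imbalance and one component. Every solution found is a plan, and the plan constructed above is among the candidates.

Finally, the distribution of towns among boxes is determined by $2^{O(h)}$ linear inequalities in the $d^2+d$ parameters $(\Gamma,z)$. We try every cell of this arrangement. ∎

The next lemma is proved in Section 4.

LEMMA 2. *Let $T,T^*$ be routes and $L:=\ell(T)+\ell(T^*)$. There are at most $L$ moves for $T$, each $Q$-sparse, with total length $O(L)$ and total gain at least $V(T)-V(T^*)-O(\eta\varrho L)$.*

Algorithm

S1: Choose any route $T$ with $O(n)$ arcs.

S2: Compute the move of Lemma 1. If its gain is at least $\eta$, perform it and repeat S2. Otherwise return $T$.

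Proof of Theorem 1. There are $2^{O(h)}$ iterations. At the end, apply Lemma 2 with an optimal route $T^*$. By Lemma 1, each of its moves has gain at most $\eta$ plus $O(\eta\varrho)$ times its length. Thus $V(T)-V(T^*)=O(\eta\varrho L)$, where $L\le2V(T)$. Rescaling $\varepsilon$ proves the theorem, for routes as well as tours. ∎

Proof of the Corollary. Part (a) follows from Theorems 1 and 2, since after a linear change of coordinates any norm is within a factor $\sqrt d$ of $|\cdot|$.

For (b), we may assume that $\varepsilon$ is small. Jobs of length zero are ordinary towns. Round the ends of every other job $a$ to a dyadic grid of mesh about $\varepsilon\ell(a)$. This causes a relative error $O(\varepsilon)$. Afterwards only $O(\varepsilon^{-2d})$ distinct jobs have length comparable to $\ell(a)$ and start within $\ell(a)$ of $a$.

For each distinct job $a=(x,y)$ we can therefore choose greedily a new town $p_a=(x,t_a)\in\mathbb R^{d+1}$, with $\ell(a)\le t_a\le2\ell(a)$, such that

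$$|p_a-p_{a'}|\ge\varepsilon^{O(1)}(\ell(a)+\ell(a'))\qquad(a\ne a').$$

Join the old towns by arcs of Euclidean cost. Add the arcs $(x,p_a)$ and $(p_a,y)$, each of cost $\ell(a)/2$, and let $C$ be the shortest path matrix. Up to constant factors, the distances between $p_a$ and an old town $z$ equal $\ell(a)+|x-z|$. Likewise, those between $p_a$ and $p_{a'}$ equal $\ell(a)+\ell(a')+|x-x'|$, where $x'$ is the start of $a'$. So (3) holds, after scaling, with $\varrho=\varepsilon^{-O(1)}$.

Let $A_0$ consist of all copies of each job except one, and put $b:=-\partial A_0$. Adding or removing $A_0$ converts routes and stacker crane walks into one another. It remains to apply the algorithm. ∎

**4. Existence of sparse moves.** For a finitely supported measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\int u\,d\mu$ over 1-Lipschitz functions $u$. By transport duality, for integral $\mu$ this is the least length of a set of segments with boundary $\mu$. The minimum is attained by segments from the negative to the positive part of $\mu$.

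Put $H:=T^*+\bar T$. This set is balanced. Call the arcs of $T^*$ *new* and those of $\bar T$ *old*. For $E\subseteq H$, define:

- $\gamma(E)$, the cost of its old arcs, taken in their direction in $T$, minus the cost of its new arcs;
- $\kappa(E)$, the least length of segments, with arbitrary ends, which together with the new arcs of $E$ connect all ends of $E$;
- the *defect* $\operatorname{df}(E):=\|\partial E\|+\kappa(E)$.

Deleting an arc raises the defect by at most twice its length. Moving an end of an arc raises it by at most twice the displacement.

LEMMA 3. *A $q$-sparse set $E\subseteq H$ yields an $O(h^3q)$-sparse move of length $O(\ell(E)+\operatorname{df}(E))$ and gain at least $\gamma(E)-O(\varrho\operatorname{df}(E))$.*

Proof. Add a balancing transport, and add the connecting segments in both directions. This gives a closed walk. Call a subwalk *poor* if at least half of its length was added. By taking a minimal cover, we see that the union of the poor subwalks has length $O(\operatorname{df}(E))$. If this union is the whole walk, use the empty move. Otherwise replace each maximal subwalk $P$ of the union by one arc between its ends, which are towns.

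The resulting closed walk $E'$ is $O(hq)$-sparse. To see this, extend each $P$ by the next arc. The extensions are arc-disjoint and not poor, so at least half of each belongs to $E$. Consider those meeting a ball of radius $r$. The ones of length at most $r$ have total length $O(qr)$. Each of the $O(h)$ larger dyadic ranges of length contains $O(q)$ of them, and a replacing arc inside the ball has length at most $2r$.

Take a shortest set of links between towns of $E'$ which, with the surviving new arcs, connects all these towns. Its length is $O(\operatorname{df}(E))$, because eliminating Steiner points at most doubles the length of a forest.

Two links of length at least $s$ cannot join the same pair of grid cells of diameter less than $s$, since one could be exchanged for a shorter link. Hence a ball of radius $r$ contains $O(N)$ links of length in $[s,2s)$, where $N$ is the size of a maximal $2s$-separated set of towns of $E'$ in the ball. If there is such a link, then $s\le2r$, and $E'$ runs from each of these $N$ towns to distance $s/2$, along arc-disjoint subwalks. Therefore

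$$Ns/2\le\sum_a\min(\ell(a),r)=O(h^2qr),$$

where $a$ ranges over the arcs of $E'$ with tail in the doubled ball. Summing over dyadic $s$ shows that the links are $O(h^3q)$-sparse.

Let $\bar R$ consist of the old arcs of $E'$. Let $A$ consist of its other arcs and of the links in both directions. Then $(R,A)$ is the required move. ∎

For a set $U$ of towns, let $H_U$ consist of the arcs with both ends in $U$. Put $m(U):=\ell(H_U)$, and let $\nu(U)$ count the arcs with exactly one end in $U$. Choose an inclusion-minimal set $U$, with at least two towns, such that

$$\operatorname{diam}(U)\,\nu(U)\le\eta\,m(U).\tag{7}$$

The set of all towns satisfies (7), so $U$ exists. We shall prove:

(∗) *$H_U$ contains disjoint $\sqrt Q$-sparse sets whose defects, together with the length of the uncovered arcs, sum to $O(\eta\,m(U))$.*

Proof of Lemma 2, assuming (∗). Remove $H_U$, and move all remaining arc ends in $U$ to one town of $U$. The remaining system is balanced, and its new arcs connect the remaining towns. These are the only properties of $H$ used below, so we may repeat until no arc is left. By (7), the values $m(U)$ sum to $O(L)$ and the displacements sum to $O(\eta L)$.

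From the sets given by (∗), delete every arc whose ends were displaced in total by more than half its final length. Return the other arcs to their original positions. The sets are now $O(\sqrt Q)$-sparse, and their defects and the uncovered length sum to $O(\eta L)$. At most $L$ of them are nonempty. Apply Lemma 3 to each, and note that $\gamma(H)=V(T)-V(T^*)$. ∎

It remains to prove (∗). From now on a region stands for the towns of $U$ in it. Put $m:=m(U)$, $D:=\operatorname{diam}U$, and

$$\delta:=\eta^3,\qquad\theta:=\delta^8,\qquad M:=2^{\eta^{-2}},\qquad J:=7\eta^{-14},\qquad q_k:=M^{10k}.$$

For small $\eta$, the number $M^{\eta}$ exceeds any fixed power of $h$, and $M^3q_J\le\sqrt Q$.

Enclose $U$ in a randomly shifted root cube of side $2D$. A *cube* now means a dyadic subcube $S$ of the root, and $s_S$ is its side. The cubes of side $s$ separate the ends of an arc $a\in H_U$ with probability $O(\ell(a)/s)$. With (7), this gives

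$$\mathbf E\sum_{\text{all }S}s_S\,\nu(S)=O(hm).\tag{8}$$

Call $a$ *misplaced* if the smallest cube containing it has side greater than $\ell(a)/\eta$. The misplaced arcs have expected length $O(\eta m)$.

LEMMA 4. *Consider a family of disjoint cubes $S$ with $m(S)\le qs_S$, which may depend on the shift. The arcs lying in their subcubes $S'$ with $m(S')>Mqs_{S'}$ have expected length $O(\delta m)$.*

Proof. Fix $S$, and let $m_0$ be the length of these arcs in $S$. The maximal subcubes in question have total side at most $s_S/M$. Cover them by their circumscribed balls. Let every radius grow according to $\dot r=r$ during $0\le t\le t_1:=\frac12\ln M$. Whenever two balls meet, also at the start, replace them by a ball which contains both and has the sum of their radii. The total radius stays below $\min(s_S,D/2)$. Put

$$f(t):=\sum_Br_B\,\nu(B\cap S),\qquad F(t):=\int_0^tf.$$

Each $B\cap S$ is a proper subset of $U$. By minimality,

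$$f\ge\frac\eta2\sum_Bm(B\cap S)\ge\frac\eta2m_0.$$

While an arc end is counted in $f$, its distance to the complement of its ball grows at rate $r_B$, and mergers do not decrease this distance. The distance is at most $r_B$. It is also at most the length of the arc if both ends lie in $S$. Hence

$$F\le2\sum_Bm(B\cap S)+f\le\frac5\eta f,\qquad F(t_1)\le2m(S)+s_S\nu(S).$$

The first inequality and $F(1)\ge\eta m_0/2$ give $F(t_1)\ge\frac\eta2m_0e^{\eta(t_1-1)/5}\ge h^2m_0$. Sum over $S$ and use (8). ∎

Suppose first that $m\le q_JD$. By (7), $H_U$ has defect $O(\eta m)$. Delete the misplaced arcs, and those given by Lemma 4 for the root with $q=q_J$. The remaining arcs in a ball of radius $r$ lie inside $O(1)$ cubes of side $O(r/\eta)$. So the remaining set is $O(Mq_J/\eta)$-sparse, and (∗) holds. Henceforth let $m>q_JD$.

For a partition $\mathcal P_k$ of the root into cubes, let $Z_k$ be the length of the arcs of $H_U$ which it cuts. Put

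$$Y_k:=Z_k+\sum_{S\in\mathcal P_k}|\vec H_S|,\qquad\text{where}\quad\vec H_S:=\sum_{(x,y)\in H_S}(y-x).$$

Call $S\in\mathcal P_k$ *heavy* if $\nu(S)>M^3q_k$. Call a cube $S'\subseteq S$ *$k$-dense* if $m(S')>M^2q_ks_{S'}$.

LEMMA 5. *There are partitions $\mathcal P_1,\dots,\mathcal P_J$ with the following properties.*

(a) *$\mathcal P_{k-1}$ divides each $S\in\mathcal P_k$ into cubes of side at most $6\theta s_S$. The cubes of $\mathcal P_k$ within distance $s_S/\delta$ of $S$ have sides between $s_S/6$ and $6s_S$.*

(b) *The sides of the cubes of $\mathcal P_k$ and of all their ancestors sum to at most $Mm/q_k$.*

(c) $\mathbf E\sum_{S\in\mathcal P_k}s_S\nu(S)=O(m)$.

(d) *The arcs in $k$-dense cubes and in heavy cubes of $\mathcal P_k$ have expected length $O(\delta m)$.*

(e) $\mathbf E\big(Z_k+\sum_{S\in\mathcal P_k}\|\partial H_S\|\big)\le\mathbf EY_{k-1}+O(\delta^4m)$ *for* $k\ge2$.

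Proof. Define, independently of the shift,

$$r_k(y):=\sup\{r-2|x-y|:\ x\in\mathbb R^d,\ 0<r\le D,\ m(B(x,r))\le q_kr\},$$

$$\sigma_k:=\min_{k\le j\le J}\theta^{j-k+1}r_j.$$

Then $\sigma_k$ is $2\theta$-Lipschitz, $\theta^J/3\le\sigma_k\le\theta D$, and $\sigma_{k-1}\le\theta\sigma_k$. Let $\mathcal P_k$ consist of the maximal cubes whose side is at most the value of $\sigma_k$ at their centre. Within distance $s_S/\delta$ of $S\in\mathcal P_k$ we have $s_S/2\le\sigma_k\le3s_S$. This proves (a). It also shows that the cube of a given town has only $O(1)$ possible sides, which with (7) proves (c).

(b) The centre $y$ of a counted cube of side $s$ has $\sigma_k(y)\le3s$. So $r_j(y)<r:=4s\theta^{k-j-1}$ for some $j\ge k$. Fix $s$ and $j$. If $r\le D$, then $m(B(y,r))>q_jr$, and these balls overlap $O((r/s)^d)$ times. If $r>D$, there are only $O((r/s)^d)$ cubes of side $s$, and $s\le2m/q_j$. In both cases the sides sum to $O((r/s)^dm/q_j)$. Summing over $j$ and the $O(h)$ values of $s$ gives $O(h\theta^{-d}m/q_k)\le Mm/q_k$.

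(d) For the centre $y$ of $S\in\mathcal P_k$, some ball in the definition of $r_k(y)$ has $r-2|x-y|\ge s_S/(2\theta)$. It contains $B(y,r/2)$, and hence an ancestor $S''$ of $S$ with side comparable to $r$. Thus $m(S'')\le Mq_ks_{S''}$. Lemma 4, applied to the maximal such ancestors, deals with the $k$-dense cubes. A heavy cube which is not $k$-dense has $m(S)\le s_S\nu(S)/M$, so (c) deals with the rest.

(e) Let $u$ be 1-Lipschitz, and let $\tilde u$ be its mollification at scale $\delta^4s_S$. The measure $\partial H_S$ has total variation at most $\nu(S)$. Replacing $u$ by $\tilde u$ therefore changes its integral by $O(\delta^4s_S\nu(S))$.

We have $|\nabla\tilde u|\le1$. By (a), $\nabla\tilde u$ varies by $O(\delta^4)$ on each $S'\in\mathcal P_{k-1}$ inside $S$. So the arcs of $S'$ contribute at most $|\vec H_{S'}|+O(\delta^4m(S'))$ to the integral. An arc cut by $\mathcal P_{k-1}$ contributes at most its length. Sum over $S$ and use (c). ∎

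Both $Y_k$ and $Z_k$ lie in $[0,m]$ and do not decrease under refinement. Put $p:=6\eta^{-2}$, so that $2^p=M^6$. By the pigeonhole principle we can fix $k$, with $p+2\le k\le J$, such that

$$\mathbf E(Y_{k-p-1}-Y_k)+\mathbf E(Z_{k-p-1}-Z_k)=O(\delta^4m).\tag{9}$$

On these levels the net flow in a typical cube is almost parallel. The next lemma uses this to cut it into equal halves without cutting the cubes of the next level. A family of cubes is identified with the union of their sets $H_S$.

LEMMA 6. *Let $k-p<i\le k$. For each $S\in\mathcal P_i$ one can choose*

- *at most $\delta^{-2d}$ directed segments $e$, of length $\delta s_S$ and within distance $s_S$ of $S$,*
- *numbers $0\le N_e\le\nu(S)$ with $\sum_eN_e\ell(e)\le m(S)$,*
- *a division of the cubes of $\mathcal P_{i-1}$ in $S$ into families $G_{e,0},G_{e,1}$,*

*such that*

$$\mathbf E\sum_S\sum_{e,\alpha}\big\|\partial G_{e,\alpha}-\tfrac12N_e\,\partial e\big\|=O(\delta m).$$

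Proof. Fix $S$, of side $s$. For each $S'\in\mathcal P_{i-1}$ in $S$, replace $H_{S'}$ by an optimal transport $F_{S'}$ with the same boundary. It consists of at most $\nu(S')$ segments inside $S'$. This turns $H_S$ into a set $F$ with $\partial F=\partial H_S$ and $\ell(F)\le m(S)$.

Let $v$ be a unit vector with $\vec H_S=|\vec H_S|v$. Let $\tau$ be the unit tangent of $F$, and put $\Delta:=\int_F|\tau-v|$. Since $\int_F|\tau-v|^2=2(\ell(F)-|\vec H_S|)$, we have

$$\Delta\le\delta^2\ell(F)+2\delta^{-2}\big(\ell(F)-|\vec H_S|\big).$$

By (9) and Lemma 5(e) for the level $i-1$,

$$\mathbf E\sum_S\Delta=O(\delta^2m).\tag{10}$$

Call a quantity *negligible* if its sum over $S$ has expectation $O(\delta m)$.

*Lanes.* Decompose $F$ into cycles and at most $\nu(S)$ paths. Call $t=\langle x,v\rangle$ the height of $x$. A subwalk with no net gain in height has length at most its contribution to $\Delta$. Delete the cycles, shortcut the excursions of each path below its running maximum, and delete a final excursion. After an arbitrarily small change, the paths are strictly increasing. We call them *lanes*.

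The lanes differ from $F$ in length $O(\Delta)$. They are graphs of piecewise linear functions $f_a(t)\in v^\perp$ with total variation $O(\Delta)$. In particular, length and height along the lanes differ by $O(\Delta)$ in total.

Call a point of a lane *regular* if it belongs to a surviving part of some $F_{S'}$ with $S'$ not heavy. The length of the irregular parts is negligible, by (9), (10) and Lemma 5(d).

*Prisms.* Divide space by a randomly shifted grid into prisms of length $\delta s$ along $v$ and of side $\delta^2s$ across it. At most $\delta^{-2d}$ of them meet $S$. Their axes are the segments $e$. A *passage* is a piece of a lane which runs inside a prism from bottom to top.

If a prism has fewer than $N_0:=q_i/M^2$ passages, discard them all. Otherwise discard at most one, so that an even number remains. Let $N_e$ be the number retained.

A piece of variation $w$ meets the side of a prism with probability $O(w/(\delta^2s))$. Counting also the two ends of each lane, the expected length outside the retained passages is

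$$O\big(\delta s\,\nu(S)+\Delta/\delta+N_0\delta^{-2d}s\big).$$

This is negligible by (10) and Lemma 5(b), (c).

*Colours.* Consider a prism with $N=N_e>0$. Choose a uniform unit vector $\omega\in v^\perp$, and at each height rank the passages by $\langle\omega,f_a(t)\rangle$. Arbitrarily small generic translations of the passages, used only for ranking, ensure that the order changes by adjacent transpositions. Choose a uniformly random cyclic interval of $N/2$ ranks. Give colour 0 to the points whose rank lies in it, and colour 1 to the others. The *label* of a point is the pair of its axis and its colour.

Let $z(t)$ be a polygon in $v^\perp$. The expected sum of $|z(t)|$ over the zeros of $\langle\omega,z(t)\rangle$ is at most the length of the polygon, because a segment subtending the angle $\psi$ meets $\omega^\perp$ with probability $\psi/\pi$. Apply this to all differences $f_a-f_{a'}$. The distances between the two passages in a transposition then have expected sum at most $N\sum_a\operatorname{var}f_a$.

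A transposition exchanges colours with probability $2/N$. Apart from these exchanges, each colour has $N/2$ starts at the bottom and $N/2$ ends at the top. The boundary of each colour therefore differs from $\frac12N\partial e$, in expected norm, by

$$O\Big(N\delta^2s+\sum_a\operatorname{var}f_a\Big).$$

Summed over the prisms, this is negligible.

*Cubes.* Before choosing the colours, fix for each $S'$ a point $y$ of $F_{S'}$ on a retained passage. Put $S'$ into $G_{e,\alpha}$, where $(e,\alpha)$ is the label of $y$. If there is no such point, put $S'$ into any family.

Recall that $\partial F_{S'}=\partial H_{S'}$. It thus suffices to show that the regular labelled points whose label differs from that of their cube have negligible length. The prism grid cuts $S'$ with probability $O(\theta/\delta^2)$, so we need consider only cubes inside one prism.

Let $S'$ have side $s'$. Let $x\in F_{S'}$ lie on the passage $a$ at height $t$, and let $y$ lie on the passage $a'$ at height $t'$. Their ranks differ by at most the number of passages $j$ for which $\omega$ has different signs on

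$$z:=f_j(t)-f_a(t)\quad\text{and}\quad z':=f_j(t')-f_{a'}(t').$$

Their colours differ with probability at most $2/N$ times the expectation of this number.

First count the passages with $|z|\le s'/\delta$. By Lemma 5(a), those which are regular at height $t$ lie on distinct segments in $O(\delta^{-d})$ cubes that are not heavy. There are $O(\delta^{-d}M^3q_{i-1})\le\delta N$ of them. Let $I(t)$ count the passages of the prism which are irregular at height $t$.

For any passage with $|z|>s'/\delta$, the signs differ with probability

$$O\big(|z-z'|/|z|\big)=O\big(\delta+\delta|f_j(t)-f_j(t')|/s'\big).$$

Let $f^*$ be the Hardy–Littlewood maximal function of the measure $\frac1N\sum_j|df_j|$. As $|t-t'|\le\sqrt d\,s'$, the colours of $x$ and $y$ differ with probability $O(\delta+I(t)/N)$ whenever $f^*(t)\le1$. By the weak type inequality, the remaining heights have measure $O(\frac1N\sum_j\operatorname{var}f_j)$. Integration over the $N$ passages bounds the expected wrongly labelled length by

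$$O\Big(\delta N\ell(e)+\int I(t)\,dt+\sum_j\operatorname{var}f_j\Big).$$

Summed over the prisms, all three terms are negligible. ∎

Proof of (∗). Put $K:=q_k/M^2$. We first collect most arcs into *packets*. A packet $P$ has a directed segment $e$, its *chord*, with $\partial P$ close to $K\partial e$. All error estimates below hold in expectation, so one choice of the random data satisfies their sum.

*Packets inside cubes.* Discard the heavy cubes of $\mathcal P_k$, and the arcs cut by $\mathcal P_{k-p}$ but not by $\mathcal P_k$. Their length is $O(\eta m)$.

Apply Lemma 6 for $i=k,\dots,k-p+1$. Through its ancestors, each cube of $\mathcal P_{k-p}$ receives a segment $e$ from the first application, and a word $w\in\{0,1\}^p$ of colours from all of them. Let $G_{e,w}$ be the resulting families.

Each application after the first halves the boundary of every cube, up to the error in Lemma 6 and the newly cut arcs. An earlier error is shared equally by the two halves. So the errors merely add:

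$$\sum_{e,w}\big\|\partial G_{e,w}-2^{-p}N_e\,\partial e\big\|=O(p\delta m)=O(\eta m).$$

Give $G_{e,w}$ the weight $2^{-p}N_e$, which is at most $K/M$. For each $e$, combine these families into packets with chord $e$ and weight in $[K,(1+\eta)K]$, until a weight less than $K$ is left. All families left in $S\in\mathcal P_k$ form the *remainder* of $S$. The norms $\|\partial P-K\partial e\|$ sum to $O(\eta m)$. By Lemma 5(b), so do the norms of the boundaries of the remainders.

These sets are also cheap to connect. In a cube $S'\in\mathcal P_{k-p}$, every component of the new arcs contains an end counted by $\nu(S')$. Join these ends to the centre of $S'$ through the centres of its subcubes of side $\eta s_{S'}$. This costs $O(\eta s_{S'}\nu(S')+\eta^{-d}s_{S'})$.

Next, for each packet or remainder in $S$, join the centres of its cubes through those of their ancestors to the centre of $S$. For a packet, join this centre to the chord. There are at most $M^7$ such sets in $S$. By Lemma 5(b), (c), the total cost is $O(\eta m+M^8m/q_{k-p})=O(\eta m)$.

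*Packets of cut arcs.* Among the arcs cut by $\mathcal P_k$, discard the misplaced ones. Sort the others by the smallest cube $S$ containing them, and by the subcubes of side $\eta^2s_S$ containing their tail and head. In each class form packets of $K$ arcs, and take one of these arcs as the chord. The boundary error and the cost of connection are $O(\eta)$ times the length of the packet. The arcs left over have length $O(K\eta^{-4d}Mm/q_k)=O(\eta m)$ by Lemma 5(b), and we discard them.

*Cycles of packets.* Take one copy of the chord for each packet. The chords have total length $O(m/K)$. Since $\|\partial H_U\|\le\eta m$, they become balanced after adding auxiliary segments of total length $O(\eta m/K)$. Decompose the result into closed walks.

In a closed walk, choose a nonempty subwalk with fewest segments whose length is at least $1/\eta$ times the distance between its ends. Close it into a cycle by an auxiliary segment, put the opposite segment in its place, and repeat. A step that adds segments of length $x$ shortens the walk by at least $(1/\eta-1)x$. So the total auxiliary length is still $O(\eta m/K)$. By the minimal choice, the chords of any one cycle which lie in a ball of radius $r$ have total length $O(r/\eta)$.

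The sets required in (∗) are the remainders and, for each cycle, the union of its packets. The cycle itself connects its packets, so the defects sum to $O(\eta m)$. Finally, delete from these sets all misplaced arcs and all arcs in $k$-dense cubes. By Lemma 5(d), the defects and the uncovered length remain $O(\eta m)$.

It remains to check sparsity. Consider one of these sets and a ball of radius $r$.

- Only $O(1)$ cubes of $\mathcal P_k$ with side greater than $r$ meet the ball. Their surviving arcs in the ball lie in $O(1)$ subcubes of side $O(r/\eta)$ which are not $k$-dense. They contribute $O(M^2q_kr/\eta)$.
- A remainder in a smaller cube contributes at most $M^2q_kr$.
- Any other contributing packet has its chord $e$ in the concentric ball of radius $O(r)$, and its length is $O(M^2q_k\ell(e)/\delta)$. Together these packets contribute $O(M^2q_kr/(\delta\eta))$.

The total is at most $M^3q_Jr\le\sqrt Q\,r$. This proves (∗), and with it Lemma 2 and Theorem 1. ∎

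**5. Concluding remarks.** Under (3), in fixed dimension, the degree of asymmetry affects the running time but not the attainable accuracy. The dependence on $\varrho$ in Theorem 1 cannot be made polynomial unless P = NP. Indeed, place the towns of an instance with distances 1 and 2 on a grid. After scaling, (3) holds with $\varrho=O(n^{1/d})$, and these instances have no approximation scheme unless P = NP [10].

The constants $30d$ and $\beta_d$ have not been optimized, and the algorithm is not meant for practical use. Our proofs use directions and hyperplanes in $\mathbb R^d$. They do not decide whether Theorem 1 holds when $|x-y|$ is replaced by an arbitrary metric of bounded doubling dimension.
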